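# TRIANGLE QUERIES CLUSTER WHERE EDGE QUERIES CANNOT: SHARP THRESHOLDS AND QUERY COMPLEXITY UNDER ITEM-DEPENDENT CONFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study crowdsourced clustering of $n$ items into $K$ clusters. A worker perceives the class of each item independently, according to an unknown item-dependent distribution, and reports which items look alike. Let $t$ be the guaranteed probability of perceiving the true class. Assume that $K\ge4$, that the clusters are large and of comparable size, and that at least half of the perceptions of each class come from its own cluster. We show that edge queries guarantee recovery if and only if $t>2/3$, while triangle queries do so if and only if $t>1/2$. For fixed $t\in(1/2,2/3]$, exact recovery takes $\Theta(nK\log n+K^3\log K)$ random triangle queries, and a polynomial-time tensor decomposition attains this bound. For fixed $t\in(2/3,1)$, the second term disappears. Finally, assume only that the clusters are large and of comparable size, and that the true class is the likeliest perception by a margin $\gamma$. Then the smallest query size that guarantees recovery is $\min\{K,\gamma^{-1/3}\}$, up to a factor $O(\log(2/\gamma))$.

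***Index Terms—*** Crowdsourced Clustering, Tensor Decomposition, Query Complexity

## 1. INTRODUCTION

A crowd worker who cannot name the species in a photograph can often still say which photographs show the same species. Crowdsourced clustering builds a partition of a data set from many such noisy comparisons. Its two basic questions are how many items to show in one query and how many queries to pay for.

**Triangle Queries:** [1, 2]. An edge query shows two items and a triangle query shows three. Vinayak and Hassibi [2] proposed triangle queries and clustered the answers through an adjacency matrix. Vinayak, Zrnic and Hassibi [1] stored the answers in a tensor instead. They found encodings for which the noiseless tensor has a unique rank-$K$ CP-decomposition, and their simulations favored the tensor. This raises the question of what the tensor can provably do that the matrix cannot. In the block models of [1, 2], enough edge queries already determine the clustering.

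**Item-Dependent Confusion:** [3, 4]. The situation changes when the errors come from the items. Suppose that item $i$ is perceived as class $l$ with an unknown probability $\Theta_{il}$. Edge queries then reveal only $\Theta\Theta^\top$.

For example, take six kinds of items whose rows $\theta$ are the permutations of $(2/3,1/3,0)$. Replacing every row by $\frac23\mathbf 1-\theta$ preserves all inner products but regroups the items. This matrix is a known example of non-unique nonnegative factorization [5, 6].

Nguyen, Ibrahim and Fu [3] recover $\Theta$ from random edge queries when every class has an *anchor*, an item that is never misperceived. In the limit of infinitely many queries, they need only that the rows be sufficiently scattered. Triple products remove the ambiguity whenever $\Theta$ has full column rank, by Kruskal's theorem [7]. Huleihel, Mazumdar and Pal [4] exploit this with an oracle that returns real-valued similarities of chosen pairs and triples. Neither [3] nor [4] determines the accuracy that each query type needs, or the optimal number of random triangle queries.

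**Our Contributions:** We determine both. The table gives the worst-case number of random queries for exact recovery. It assumes fixed accuracy $t$, $K\ge4$, large $n/K$, and a balanced crowd (Section 3.1). "Impossible" applies even to unlimited adaptive queries.

| Accuracy | Edge queries | Triangle queries |
|---|---|---|
| $2/3<t<1$ | $\Theta(nK\log n)$ | $\Theta(nK\log n)$ |
| $1/2<t\le2/3$ | impossible | $\Theta(nK\log n+K^3\log K)$ |
| $t\le1/2$ | impossible | impossible |

The algorithm runs in polynomial time and needs no anchors. It estimates every entry of any well-conditioned $\Theta$ (Theorem 3.2). For crowds that are right only by a plurality, we determine the necessary query size up to a logarithmic factor (Theorem 3.4). For a given margin this size stays bounded as $K$ grows. In comparison, identifying an arbitrary mixture of $K$ distributions requires groups of $2K-1$ samples [8].

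Efficient completion of general noisy tensors uses about $n^{3/2}$ random entries [9]. As in [10], we use fewer by exploiting lower-order information. We also borrow whitening from [11] and Gaussian contractions from [12, 13].

## 2. TENSORS AND CONCENTRATION: A QUICK RECAP

The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or spectral norm. For a $K\times K\times K$ tensor $S$, let $\|S\|_\flat$ be the spectral norm of its $K\times K^2$ flattening. If $S$ is symmetric, $u$ is a unit vector and $v_1,\dots,v_K$ is an orthonormal basis, then
$$\|S(u,u,\cdot)\|\le\|S\|_\flat,\qquad \Big\|\sum_l S(v_l,\cdot,\cdot)^2\Big\|=\|S\|_\flat^2. \tag{2.1}$$
The second identity holds because the sum is the Gram matrix of the flattening.

**Theorem 2.1** [14, Corollary 6.2.1 and Theorem 4.1.1]

1. *Let $Z$ be a random $d_1\times d_2$ matrix with $\|Z\|\le L$ and $\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\le\nu$. The average of $N_0$ independent copies is within $s$ of $\mathbb EZ$ with probability at least $1-\eta$, provided that*
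$$N_0\ge2\Big(\frac{\nu}{s^2}+\frac Ls\Big)\log\frac{d_1+d_2}{\eta}.$$
2. *Let $E_l$ be symmetric $K\times K$ matrices with $\|\sum_l E_l^2\|\le\epsilon^2$, and let $g_l$ be independent standard Gaussians. Then $\Pr(\|\sum_l g_lE_l\|\ge\epsilon h)\le2Ke^{-h^2/2}$.*

The next lemma is a version of the rounding method of [12, 13]. We include its proof.

**Lemma 2.2** *Let $K\ge2$, let $v_1,\dots,v_K$ be an orthonormal basis, and let $S$ be symmetric with $\|S-\sum_lv_l^{\otimes3}\|_\flat\le\epsilon\le1/100$. Given $S$ and $\epsilon$, one can compute in time $\mathrm{poly}(K)\log(2/\eta)$ vectors $z_l$ such that, with probability at least $1-\eta$ and after relabeling, $\|z_l-v_l\|\le13\epsilon$ for all $l$.*

**Proof** In one trial, draw a standard Gaussian vector $g$. Let $u$ be a unit top eigenvector of $S(g,\cdot,\cdot)$, signed so that $S(u,u,u)\ge0$. If $S(u,u,u)\ge1-2\epsilon$, record $z=S(u,u,\cdot)$.

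Write $a_l=\langle u,v_l\rangle$. If $z$ is recorded, then $\sum_l a_l^3\ge1-3\epsilon$, so some $a_l\ge1-3\epsilon$. Hence $\|z-v_l\|\le2(1-a_l^2)+\epsilon\le13\epsilon$.

Now fix $l$. Put $E=S-\sum_j v_j^{\otimes3}$, $g_j=\langle g,v_j\rangle$ and $h=\sqrt{2\log(8K)}$. By (2.1) and Theorem 2.1, with probability at least $1/2$,
$$\max_{j\ne l}|g_j|\le h\quad\text{and}\quad\Big\|\sum_{j\ne l}g_jE(v_j,\cdot,\cdot)\Big\|\le\epsilon h.$$
Independently, $g_l\ge4h$ with probability at least $K^{-C}$.

On these events, in the basis $(v_j)$, the matrix $S(g,\cdot,\cdot)/g_l$ is within $2\epsilon$ of a diagonal matrix whose $l$-th entry is $1$ and whose other entries lie in $[-1/4,1/4]$. The eigenvector equation bounds the component of $u$ orthogonal to $v_l$ by $2\epsilon/(3/4-2\epsilon)\le4\epsilon$. So $S(u,u,u)\ge1-24\epsilon^2-64\epsilon^3-\epsilon\ge1-2\epsilon$, and a vector near $v_l$ is recorded.

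Run $K^C\log(K/\eta)$ trials, and keep a maximal set of recorded vectors at mutual distance more than $1/2$. ■

## 3. MAIN RESULTS

### 3.1. Model for the Answers

A *crowd* is an unknown $n\times K$ matrix $\Theta$ whose rows $\theta_i$ are probability vectors, each with a unique largest entry. The position $\sigma(i)$ of that entry is the cluster of item $i$. The *accuracy* is $\min_i\Theta_{i\sigma(i)}$. The *margin* is the minimum of $\Theta_{i\sigma(i)}-\Theta_{il}$ over all $i$ and $l\ne\sigma(i)$.

A query of size $m$ shows $m$ distinct items. Each item $i$ is perceived as a class drawn from $\theta_i$, independently across items and queries. The answer is the resulting partition of the $m$ items, without class names. *Random queries* are independent, uniformly distributed ordered tuples.

A crowd is *balanced* if every cluster has between $n/(2K)$ and $2n/K$ items and
$$\sum_{i:\sigma(i)=l}\Theta_{il}\ \ge\ \frac12\sum_i\Theta_{il}\qquad\text{for every }l.$$

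Define
$$A_{ij}=\sum_l\Theta_{il}\Theta_{jl},\qquad T_{ijk}=\sum_l\Theta_{il}\Theta_{jl}\Theta_{kl}.$$
For distinct items, these are the probabilities of being grouped together. Let $\lambda$ be the smallest eigenvalue of $\Theta^\top\Theta$, let $\Lambda$ be the largest column sum of $\Theta$, and put $\kappa=\Lambda/\lambda$. Since the rows sum to one, $\lambda\le\|\Theta\|^2\le\Lambda\le n$.

### 3.2. Thresholds and Query Complexity

The first theorem describes what small queries cannot see.

**Theorem 3.1** *Let $3\le k\le K$, and let $2K$ divide $n$. There are two crowds with different clusterings under which every query of size less than $k$ has the same answer distribution. Both have $K$ clusters of equal size, accuracy $2/k$ and margin at least $4/k^3$. For $k=3,4$, both are balanced.*

No procedure using such queries, even an adaptive one, succeeds with probability above $1/2$ on both crowds. Thus edges fail at accuracy $2/3$ and triangles fail at accuracy $1/2$.

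The second theorem gives the general guarantee for triangles.

**Theorem 3.2** *Let $K\ge2$ and $\epsilon,\eta\in(0,1/2)$. Suppose that $\lambda>0$, that $\lambda\ge C\kappa^2/\epsilon^2$, and that*
$$N\ \ge\ C\,\frac{n^2}{\lambda}\Big(\kappa+\frac1{\epsilon^2}\Big)\log\frac n\eta\ +\ C\Big(\frac n\lambda\Big)^3\frac{\kappa^2}{\epsilon^2}\log\frac K\eta. \tag{3.1}$$
*Given $K,\epsilon,\eta$ and $N$ random triangle queries, a polynomial-time algorithm estimates every entry of $\Theta$ to within $\epsilon$, up to a permutation of the columns, with probability at least $1-\eta$.*

Our main result shows that both terms in (3.1) are needed. Let $N^*$ be the least number of random triangle queries from which some estimator recovers the clustering exactly, with probability at least $3/4$, for every balanced crowd of accuracy at least $t=1/2+\delta$.

**Theorem 3.3** *Let $K\ge3$, and let $2K$ divide $n$.*

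1. *If $1/2<t\le2/3$ and $n/K\ge C\delta^{-8}$, then*
$$c\Big(\frac{nK\log n}{\delta^4}+K^3\log K\Big)\ \le\ N^*\ \le\ C\Big(\frac{nK\log n}{\delta^4}+\frac{K^3\log K}{\delta^{12}}\Big).$$
2. *If $2/3<t<1$ and $n/K$ is large enough in terms of $t$, then $N^*=\Theta(nK\log n)$, with constants depending only on $t$. The same holds for random edge queries.*

*The upper bounds are attained in polynomial time.*

The last theorem treats crowds that are right only by a plurality. Let $m^*(K,\gamma)$ be the least query size $m\ge2$ with the following property. For all large $n$, some procedure recovers the clustering with probability at least $3/4$ for every crowd with margin at least $\gamma$ and all cluster sizes at least $n/(2K)$.

**Theorem 3.4** *For $K\ge3$ and $0<\gamma\le1$,*
$$\big\lfloor\min\{K,(4/\gamma)^{1/3}\}\big\rfloor\ \le\ m^*(K,\gamma)\ \le\ \min\big\{3(K-1),\ C\gamma^{-1/3}\log(2/\gamma)\big\}.$$
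*For fixed $K$ and $\gamma$, the upper bound is attained with $O(n\log n)$ random queries in time polynomial in $n$. No assumption on the rank of $\Theta$ is needed.*

The algorithms are analyzed in Section 4.

### 3.3. Proof of Theorem 3.1

**Construction:** Divide the items into $2K$ types of equal size. Use $2(K-k)$ of the types to form $K-k$ clusters that are never misperceived. Index the other types by $a\in\mathbb Z_{2k}$. Put $\omega=\pi/(2k)$ and
$$x_a(\psi)=\frac1k\Big(1+\frac{\cos((2a+1)\omega-\psi)}{\cos\omega}\Big).$$
An item of type $a$ is perceived as class $l\in\mathbb Z_k$ with probability $x_a(4l\omega)$ in the first crowd, and $x_a((4l+2)\omega)$ in the second.

These probabilities sum to one over $l$. Every cosine in a numerator is evaluated at an odd multiple of $\omega$, so the probabilities lie in $[0,2/k]$. In each row exactly one angle is $\pm\omega$ modulo $2\pi$, and the next closest to zero is $\mp3\omega$. The accuracy is therefore $2/k$, and the margin is
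$$\frac1k\Big(1-\frac{\cos3\omega}{\cos\omega}\Big)=\frac4k\sin^2\omega\ge\frac4{k^3}.$$

Cluster $l$ consists of types $\{2l-1,2l\}$ in the first crowd and types $\{2l,2l+1\}$ in the second. Its column sums to $n/K$, and a fraction $2/k$ of this sum comes from the cluster itself. So both crowds are balanced when $k\le4$.

**Indistinguishability:** Fix a partition of the queried items. The probability that the answer keeps each of its blocks together is
$$\prod_{\text{blocks }I}\ \sum_l\ \prod_{i\in I}\Theta_{il}.$$
By Möbius inversion, these numbers determine the answer distribution.

A block containing an item that is never misperceived contributes the same factor in both crowds. For any other block, the product of the functions $x_a(\psi)$ is a trigonometric polynomial of degree less than $k$. Its sum over $k$ equally spaced angles is $k$ times its constant coefficient, whatever the offset. (This is the design property of the regular polygon [15].) So these factors agree as well. ■

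### 3.4. Proof of Theorem 3.3

**Lemma 3.5** *A balanced crowd of accuracy at least $1/2+\delta$ has $\lambda\ge\delta^2n/(2K)$ and $\Lambda\le4n/K$. In particular, $\kappa\le8/\delta^2$.*

**Proof** Let $X$ be the $n\times K$ cluster indicator matrix, and put $R=X^\top\Theta$. Row $l$ of $R$ sums to the cluster size $n_l$. Column $l$ sums to the column sum $\Lambda_l$ of $\Theta$, and $\Lambda_l\le2R_{ll}\le4n/K$. Using $|x_lx_j|\le(x_l^2+x_j^2)/2$, we get
$$x^\top Rx\ \ge\ \sum_lx_l^2\Big[\Big(R_{ll}-\frac{n_l}2\Big)+\Big(R_{ll}-\frac{\Lambda_l}2\Big)\Big]\ \ge\ \delta\|Xx\|^2.$$
The left side is at most $\|Xx\|\,\|\Theta x\|$. Hence $\|\Theta x\|^2\ge\delta^2\|Xx\|^2\ge\delta^2\frac{n}{2K}\|x\|^2$. ■

**Upper bounds:** For part 1, apply Theorem 3.2 with $\epsilon=\delta/2$ and $\eta=1/4$, using Lemma 3.5. The margin is at least $2\delta$, so the largest estimated entry of each row gives its cluster. The upper bound in part 2 is proved in Section 4.3, using edge queries only. A random triangle query contains a random edge query, so that bound also applies to triangles, and the lower bounds below also apply to edges.

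**The $nK\log n$ lower bound:** Start with clusters of equal size and arrange them in pairs. If $K$ is odd, let the remaining cluster never be misperceived. An item in a paired cluster is perceived correctly with probability $t$, and as the partner class otherwise. Call this crowd $\Theta^0$.

For each of the at least $2n/3$ items $i$ in paired clusters, let $\Theta^i$ be the crowd in which $i$ has moved to the partner cluster. These crowds have distinct clusterings. They are balanced because $2\delta n/K\ge1$.

A query has the same answer distribution under $\Theta^i$ and $\Theta^0$ unless it contains $i$ and another item from the same pair of clusters. This has probability at most $12/(nK)$. Such a query has two or four possible answers. The wrong answers have a common probability of at least $t(1-t)$, and the correct answer has $4\delta^2$ more. Moving $i$ transfers this excess to another answer. The $\chi^2$-divergence, and hence the Kullback–Leibler divergence, is therefore at most $32\delta^4/(t(1-t))$.

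By Fano's inequality, success with probability $3/4$ requires
$$\frac{384\,N\delta^4}{t(1-t)\,nK}+\log2\ \ge\ \frac34\log\frac{2n}3.$$
So $N^*\ge c(1-t)\,nK\log n/\delta^4$.

**The $K^3\log K$ lower bound:** Let $t\le2/3$. We may assume that $K$ is large, since otherwise the previous bound suffices.

Form $\lfloor K/3\rfloor$ groups, each with three classes and $3n/K$ items. Any remaining clusters are never misperceived. In each group, use an independent fair coin to choose between the two crowds of Theorem 3.1 for three classes. Every resulting crowd is balanced and has accuracy $2/3$, and its clustering determines all the coins.

Different groups use disjoint classes. By Theorem 3.1, a group's coin affects an answer distribution only if all three queried items lie in that group. This happens with probability $p\le27/K^3$.

Suppose that $N\le K^3\log K/108$, and let $Y$ count the groups that contain no whole query. Then
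$$\mathbb EY\ge\lfloor K/3\rfloor e^{-2pN}\ge\lfloor K/3\rfloor K^{-1/2}.$$
The events counted by $Y$ are negatively correlated, because $(1-2p)^N\le(1-p)^{2N}$. So $\Pr(Y=0)\le1/\mathbb EY\le1/4$. When $Y>0$, some coin is still uniform given all the data. The average success probability is thus at most $5/8$. ■

### 3.5. Discussion

1. Every rank-$K$ encoding of [1] keeps its structure in this model. If its core has factors $F,G,H$, independence shows that the mean entries at distinct indices have factors $\Theta F,\Theta G,\Theta H$. Misperception thus changes the factors and preserves the rank-$K$ form. We use the simplest such tensor, $T$, for which $F=G=H=I$.

2. For fixed $t\in(1/2,2/3]$, the term $K^3\log K$ is the cost of resolving the rotation left free by $\Theta\Theta^\top$. It dominates once $K\gg\sqrt n$.

3. Theorem 3.2 tolerates reporting errors. Suppose the perceived partition passes through a known invertible $5\times5$ channel $Q$ that treats the three positions symmetrically. Replace the indicators $\xi,\zeta$ of Section 4.1 by the functions $Q^{-1}\xi,Q^{-1}\zeta$ of the reported answer. These are bounded and have the same means. All variance bounds then hold with $n$ in place of $\Lambda$, so the theorem holds with $\kappa=n/\lambda$ and with $C$ depending on $Q$.

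4. The Triangle and Conditional Block Models of [1, 2], with known $0<q<p<1$, are such channels. After positive row and column scaling, the edge channel is $\left(\begin{smallmatrix}1&1\\1&r\end{smallmatrix}\right)$ with $r>1$. The submatrix of its Kronecker cube on the five allowed configurations is positive definite. The Conditional model rescales this submatrix. The Triangle model also adds a nonnegative diagonal. Both are therefore invertible.

5. With $k=3$, Theorem 3.1 rules out edge queries and any method based on the mean adjacency matrix. It does not cover a sparse matrix of raw triangle votes, whose pattern can reveal which edges were asked together.

## 4. CLUSTERING VIA TENSOR DECOMPOSITION

### 4.1. The Algorithm

Put $\epsilon_0=\epsilon/600$, and split the queries into four batches of size $N_0=\lfloor N/4\rfloor$. For a query $(i,j,k)$, let $\xi$ indicate that $i$ and $j$ are grouped together, and let $\zeta$ indicate that all three are. Summing over batch $b$, set
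$$\hat A_b=\frac{n(n-1)}{N_0}\sum\xi\,e_ie_j^\top .$$

1. Find $P\succeq0$ with all $P_{ii}\le1$ that minimizes $\|P-\hat A_1\|$ up to an additive error of $1$. This is a semidefinite program. Let the columns of $U$ be the top $K$ orthonormal eigenvectors of $P$.
2. Let $\hat M$ be the symmetric part of $U^\top\hat A_2U$. Put $W=U\hat M^{-1/2}$, with rows $w_i$.
3. From the third batch, form
$$\hat S=\frac{n(n-1)(n-2)}{N_0}\sum\zeta\,w_i\otimes w_j\otimes w_k.$$
Symmetrize it, and apply Lemma 2.2 with tolerance $6\epsilon_0$ to obtain $z_1,\dots,z_K$.
4. Output $\hat A_4Wz_l$ as the estimate of column $l$ of $\Theta$.

### 4.2. Proof of Theorem 3.2

We analyze each batch conditionally on the earlier steps. We allow failure probability $\eta/5$ for each batch and for Lemma 2.2. We use the bounds
$$\sum_jA_{ij}\le\Lambda,\qquad\sum_iT_{ijk}\le\Lambda,\qquad\sum_{j,k}T_{ijk}\le\Lambda^2. \tag{4.1}$$

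**Subspace:** The matrix $Z=n(n-1)\xi e_ie_j^\top$ has mean $A-\operatorname{diag}A$. Theorem 2.1 applies with $L=n^2$ and $\nu=n^2\Lambda$. The first term of (3.1) gives $\|\hat A_1-A\|\le\lambda/20+1\le\lambda/10$. Since $A$ is feasible in step 1,
$$\|P-A\|\le2\|\hat A_1-A\|+1\le\lambda/4.$$

The $K$-th eigenvalue of $P$ is therefore at least $3\lambda/4$, and so $P\succeq\frac{3\lambda}4UU^\top$. Because $P_{ii}\le1$, each row of $U$ has squared norm at most $4/(3\lambda)$. Moreover, $M:=U^\top AU\succeq\frac\lambda2I$.

It follows that whenever $M'\succeq\frac\lambda4I$, the matrix $W=UM'^{-1/2}$ satisfies
$$W^\top W\preceq\frac4\lambda I,\qquad\|w_i\|\le\frac3\lambda. \tag{4.2}$$

**Whitening:** First let $w_i$ denote the rows of $UM^{-1/2}$, and take $Z=n(n-1)\xi w_iw_j^\top$. Its mean is within $2/\lambda$ of $I$. By (4.1) and (4.2), we may take $L=9(n/\lambda)^2$ and $\nu=36\kappa(n/\lambda)^2$. The second term of (3.1) then gives
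$$(1-\epsilon_0)M\preceq\hat M\preceq(1+\epsilon_0)M.$$

From now on, $W$ is the matrix of step 2. It satisfies (4.2). Put $\Gamma=\Theta^\top W$. Since $\Gamma^\top\Gamma=\hat M^{-1/2}M\hat M^{-1/2}$, all singular values of $\Gamma$ are within $\epsilon_0$ of $1$. Hence $\|\Gamma-V\|\le\epsilon_0$ for some orthogonal matrix $V$. Denote its rows by $v_l$.

**Decomposition:** Let $S_0=\sum_{i,j,k}T_{ijk}\,w_i\otimes w_j\otimes w_k$. Its flattening is $\Gamma^\top J(\Gamma\otimes\Gamma)$, where $J=\sum_le_l(e_l\otimes e_l)^\top$ has norm one. Therefore
$$\Big\|S_0-\sum_lv_l^{\otimes3}\Big\|_\flat\le(1+\epsilon_0)^3-1\le4\epsilon_0.$$

The flattening of $\hat S$ is an average of copies of $Z=n(n-1)(n-2)\,\zeta\,w_i(w_j\otimes w_k)^\top$. By (4.1) and (4.2), we have $\|Z\|\le27(n/\lambda)^3$ and
$$\mathbb EZZ^\top\preceq n^3\,\frac{81}{\lambda^4}\,\Lambda^2\,W^\top W,\qquad
\mathbb EZ^\top Z\preceq n^3\,\frac9{\lambda^2}\,\Lambda\,(W^\top W)\otimes(W^\top W).$$
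So $\nu=324\kappa^2(n/\lambda)^3$ is admissible, and (3.1) gives $\|\hat S-\mathbb E\hat S\|_\flat\le\epsilon_0$. The six index permutations of $\hat S$ have the same distribution. A union bound gives the same estimate for its symmetrization.

The bias $S_0-\mathbb E\hat S$ is the part of $S_0$ indexed by the set $\mathcal R$ of triples with a repeated index. For each $i$, the sum of $T_{ijk}$ over $(i,j,k)\in\mathcal R$ is at most $3\Lambda$, since $T_{iij},T_{ijj}\le A_{ij}$. For unit vectors $a\in\mathbb R^K$ and $b\in\mathbb R^{K^2}$, Cauchy–Schwarz gives
$$\Big|\sum_{\mathcal R}T_{ijk}\langle a,w_i\rangle\langle b,w_j\otimes w_k\rangle\Big|
\le\Big(3\Lambda\cdot\frac4\lambda\Big)^{1/2}\Big(\Lambda\cdot\frac{16}{\lambda^2}\Big)^{1/2}\le\frac{14\kappa}{\sqrt\lambda}\le\epsilon_0.$$

The total error is at most $6\epsilon_0$. Lemma 2.2 yields $\|z_l-v_l\|\le78\epsilon_0$ after relabeling. Since $Vv_l=e_l$, we get $\|\Gamma z_l-e_l\|\le80\epsilon_0$.

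**Read-out:** Fix $l$ and put $h=Wz_l$. Then $\|h\|^2\le8/\lambda$ and $\|h\|_\infty\le4/\lambda$. Also, $(Ah)_i=\langle\theta_i,\Gamma z_l\rangle$ is within $80\epsilon_0$ of $\Theta_{il}$.

The estimate $(\hat A_4h)_i$ is an average of independent scalars with mean $(Ah)_i-A_{ii}h_i$. We may take $L=4n^2/\lambda$ and $\nu=8n^2/\lambda$, since their second moment is at most $n^2\sum_jA_{ij}h_j^2$. By the first term of (3.1), all $nK$ averages are within $\epsilon_0$ of their means. Each entry therefore has error at most $81\epsilon_0+4/\lambda\le\epsilon$. ■

### 4.3. Edge Queries Above Accuracy 2/3

Let $t>2/3$. Items in the same cluster have $A_{ij}\ge t^2>4/9$. For items in different clusters, put $a=\Theta_{i\sigma(i)}$ and $b=\Theta_{j\sigma(j)}$. Class $\sigma(j)$ contributes at most $(1-a)b$ to $A_{ij}$, and the other classes together contribute at most $a(1-b)$. So
$$A_{ij}\le(1-a)b+a(1-b)\le2t(1-t)<4/9.$$
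It suffices to estimate every $A_{ij}$ to within a small constant depending on $t$.

Choose $\epsilon_0$ small in terms of $t$. Steps 1 and 2 use only edge answers, and by Lemma 3.5 their analysis requires $O(nK\log n)$ queries.

Let $\hat x_i$ be row $i$ of $\hat A_3W$. It is an average of independent vectors with mean $\Gamma^\top\theta_i-A_{ii}w_i$. We may take $L=3n^2/\lambda$ and $\nu=9n^2\Lambda/\lambda^2$, both of which are $O(nK)$. With $O(nK\log n)$ queries and $n/K$ large, Theorem 2.1 gives $\|\hat x_i-V^\top\theta_i\|\le3\epsilon_0$ for all $i$, with total failure probability at most $1/4$.

Hence $|\langle\hat x_i,\hat x_j\rangle-A_{ij}|\le7\epsilon_0$, and thresholding at $4/9$ recovers the clustering. This completes the proof of Theorem 3.3. ■

### 4.4. Larger Queries: Proof of Theorem 3.4

For the lower bound, apply Theorem 3.1 with $k=\lfloor\min\{K,(4/\gamma)^{1/3}\}\rfloor$. There is nothing to prove if $k\le2$.

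For the upper bound, we isolate a class by applying a polynomial entrywise to an average of rows. Chebyshev polynomials are a standard way to isolate a largest value from power sums [16]. Here the degree can be lowered, because a probability vector has few large entries. Put $\tau=\gamma^2/1000$.

**Lemma 4.1** *There is an integer $1\le d\le\min\{K-1,C\gamma^{-1/3}\log(2/\gamma)\}$ with the following property. If $x\in\mathbb R^K$ is a probability vector with $x_l\ge x_j+\gamma$ for all $j\ne l$, then some polynomial $p$ of degree at most $d$ satisfies $\|p(x)-e_l\|\le\tau/2$.*

**Proof** Put $b=x_l\ge\gamma$. The polynomial $\prod_{j\ne l}(z-x_j)/(b-x_j)$ gives the bound $K-1$.

For the other bound, it is enough to find $q$ with $q(b)=1$ and $|q(x_j)|\le\tau\gamma/2$ for $j\ne l$. Indeed, $p(z)=zq(z)/b$ then has $p(b)=1$ and $|p(x_j)|\le\tau x_j/2$.

If $b\le\gamma^{1/3}$, let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$, and take
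$$q(z)=\frac{\mathsf T_r\big((2z+2\gamma-b)/b\big)}{\mathsf T_r(1+2\gamma/b)}.$$
On $[0,b-\gamma]$ the numerator has absolute value at most $1$. The denominator is at least $\frac12(1+2\sqrt{\gamma/b})^r\ge\frac12(1+2\gamma^{1/3})^r$.

If $b>\gamma^{1/3}$, the set $H=\{j\ne l:x_j>b/2\}$ has at most $2\gamma^{-1/3}$ elements. Take
$$q(z)=\Big(\frac zb\Big)^r\prod_{j\in H}\frac{z-x_j}{b-x_j}.$$
This vanishes at $x_j$ for $j\in H$, and its absolute value on $[0,b/2]$ is at most $2^{-r}\gamma^{-|H|}$.

In both cases, $r=O(\gamma^{-1/3}\log(2/\gamma))$ suffices. ■

The vectors $x$ in the lemma form a compact set. So there are a finite set $\mathcal P$ of polynomials of degree at most $d$ and a number $\rho>0$, depending only on $K$ and $\gamma$, with the following property. For every such $x$, some $p\in\mathcal P$ satisfies $\|p(y)-e_l\|\le\tau$ whenever $\|y-x\|\le\rho$.

We use $Dn\log n$ random queries of size $m=3d$, where $D$ is large. Below, $D$ and all implied constants depend only on $K$ and $\gamma$, and $n$ is large.

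**Candidates:** Run the semidefinite program of step 1 on the first half of the queries, using the first two items of each. Put $s=\rho^2/(24K)$. Since $\Lambda\le n$, the calculation in Section 4.2 gives $\|P-A\|\le sn$ with probability $1-o(1)$.

Let $\mathcal U$ be the span of the eigenvectors of $P$ with eigenvalue above $2sn$. It has dimension at most $K$. Let $\mathcal W$ be a $\rho/(2\sqrt n)$-net, of size $O(1)$, of the ball of radius $\sqrt{2K/n}$ in $\mathcal U$. Since $P_{ii}\le1$, every unit vector in $\mathcal U$ has entries of magnitude at most $(2sn)^{-1/2}$. So $\|w\|_\infty=O(1/n)$ for all $w\in\mathcal W$.

Let $a\in\mathbb R^n$ be the uniform distribution on cluster $l$. Then $\|a\|^2\le2K/n$. Its component $a_\perp$ orthogonal to $\mathcal U$ satisfies
$$\|\Theta^\top a_\perp\|^2=a_\perp^\top Aa_\perp\le3sn\|a\|^2\le\rho^2/4.$$
Since $\|\Theta\|\le\sqrt n$, some $w\in\mathcal W$ has $\|\Theta^\top w-\Theta^\top a\|\le\rho$.

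The vector $\Theta^\top a$ is an average of rows from cluster $l$, so it satisfies the hypothesis of Lemma 4.1. Call the vectors $f=p(\Theta^\top w)$, for $p\in\mathcal P$ and $w\in\mathcal W$, the *candidates*. We have shown that each $e_l$ is within $\tau$ of a candidate.

**Estimation:** The candidates are unknown, but we can estimate their moments. Fix $w\in\mathcal W$ and put $y=\Theta^\top w$. For a query $(i_1,\dots,i_m)$ and $1\le r\le m$, the statistic
$$n^r\,w_{i_1}\cdots w_{i_r}\,\mathbf 1\{i_1,\dots,i_r\text{ are grouped together}\}$$
is $O(1)$ and has mean $\sum_ly_l^r+O(1/n)$. The error term accounts for sampling without replacement. Similarly, given $i_1=i$ and for $r\le d$, the statistic
$$n^r\,w_{i_2}\cdots w_{i_{r+1}}\,\mathbf 1\{i_1,\dots,i_{r+1}\text{ are grouped together}\}$$
is $O(1)$ and has mean $\sum_l\Theta_{il}y_l^r+O(1/n)$.

With probability $1-o(1)$, each item comes first in at least $(D/4)\log n$ queries of the second half. Apply Hoeffding's inequality and take linear combinations of these averages. With probability $1-o(1)$, this estimates $\sum_lf_l^2$, $\sum_lf_l^3$ and $\langle\theta_i,f\rangle$ to within $\tau$, for all candidates $f$ and all items $i$.

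**Selection:** Accept $f$ if the estimates of $\sum_l f_l^2$ and $\sum_l f_l^3$ are both within $8\tau$ of $1$. Every candidate within $\tau$ of some $e_l$ is accepted. Conversely, the largest entry $f_l$ of an accepted candidate satisfies
$$f_l\ \ge\ \frac{\sum_jf_j^3}{\sum_jf_j^2}\ \ge\ 1-18\tau,\qquad\text{so}\qquad\|f-e_l\|^2\le45\tau.$$

Each accepted candidate therefore gives an estimate of one column of $\Theta$, with entrywise error at most $\sqrt{45\tau}+\tau<\gamma/4$. Every column is represented.

Two estimates of the same column differ by less than $\gamma/2$ in every entry. Estimates of different columns $l$ and $j$ differ by more than $\gamma/2$ at any item of cluster $l$. We can thus keep exactly one estimate of each column. Assigning every item to the column where its estimate is largest recovers the clustering. ■

## 5. CONCLUSION AND FUTURE WORK

When workers misperceive items independently, triangle queries can recover clusterings that no number of edge queries can determine. For balanced crowds with large clusters, the third item lowers the required accuracy from $2/3$ to $1/2$. At each fixed accuracy between these thresholds, a tensor decomposition uses the optimal order of random queries.

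Two quantitative gaps remain. We have not determined how the $K^3\log K$ term depends on $\delta$, and the bounds of Theorem 3.4 differ by a logarithmic factor. It would also be useful to find the thresholds when workers follow different criteria, so that the perceptions within a query are correlated.

## 6. REFERENCES

[1] R. K. Vinayak, T. Zrnic, and B. Hassibi, "Tensor-based crowdsourced clustering via triangle queries," in *IEEE ICASSP*, 2017.

[2] R. K. Vinayak and B. Hassibi, "Crowdsourced clustering: Querying edges vs triangles," in *NIPS*, 2016.

[3] T. Nguyen, S. Ibrahim, and X. Fu, "Deep clustering with incomplete noisy pairwise annotations: A geometric regularization approach," in *ICML*, 2023. arXiv:2305.19391.

[4] W. Huleihel, A. Mazumdar, and S. Pal, "Fuzzy clustering with similarity queries," in *NeurIPS*, 2021. arXiv:2106.02212.

[5] H. Laurberg, M. G. Christensen, M. D. Plumbley, L. K. Hansen, and S. H. Jensen, "Theorems on positive data: On the uniqueness of NMF," *Computational Intelligence and Neuroscience*, 2008.

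[6] K. Huang, N. D. Sidiropoulos, and A. Swami, "Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition," *IEEE Transactions on Signal Processing*, vol. 62, no. 1, 2014.

[7] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra and its Applications*, vol. 18, no. 2, 1977.

[8] Y. Rabani, L. J. Schulman, and C. Swamy, "Learning mixtures of arbitrary distributions over large discrete domains," in *ITCS*, 2014.

[9] B. Barak and A. Moitra, "Noisy tensor completion via the sum-of-squares hierarchy," in *COLT*, 2016.

[10] C. L. Yu and X. Xi, "Tensor completion with nearly linear samples given weak side information," *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, vol. 6, no. 2, 2022.

[11] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky, "Tensor decompositions for learning latent variable models," *Journal of Machine Learning Research*, vol. 15, 2014.

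[12] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," in *FOCS*, 2016.

[13] T. Schramm and D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning," in *COLT*, 2017.

[14] J. A. Tropp, "An introduction to matrix concentration inequalities," *Foundations and Trends in Machine Learning*, vol. 8, 2015.

[15] P. Delsarte, J. M. Goethals, and J. J. Seidel, "Spherical codes and designs," *Geometriae Dedicata*, vol. 6, 1977.

[16] N. Anari, S. Oveis Gharan, A. Saberi, and N. Srivastava, "Approximating the largest root and applications to interlacing families," in *SODA*, 2018.
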